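# Evaluating queries with overhead polynomial in the length and weight of a Shannon proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information inequalities bound the output size of a conjunctive query under degree constraints, and the PANDA algorithms turn a Shannon proof of such a bound into a query plan. These plans branch along the proof, so even a short proof was not known to give polynomial overhead. We show that the branching can be removed. Suppose a proof has $L$ terms whose coefficients sum to $W$, and certifies the bound $B$ for a full query with $n$ variables. On a database of $N$ tuples, we compute a list of $O(B)$ tuples containing all answers in $O(nLW^2(N+B)\log 2B)$ operations. The algorithm extends to disjunctive rules. For simple degree constraints, it evaluates full conjunctive queries in time $(N+B)\log 2B$ times a polynomial in the size of the query and its constraints, where $B$ is the entropic bound. For arbitrary degree constraints, it meets the polymatroid bound with overhead $2^{O(n)}\log^3 2B$. A variant decides Boolean queries in time $2^{O(\kappa n^2\log n)}N^\kappa\log N$ when it is given an upper bound $\kappa$ on their submodular width.

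## 1 Introduction

An information inequality serves two purposes in query processing. Its statement bounds the number of answers to a query, and its proof suggests how to find them. If only the cardinalities of the input relations are known, both purposes are served efficiently. The AGM bound [6] is the value of a small linear program, and worst-case optimal join algorithms meet it with an overhead polynomial in the size of the query [13]. The same is true for acyclic sets of degree constraints [12].

For general degree constraints, Abo Khamis, Ngo, and Suciu [4] introduced PANDA, which translates a derivation from the polymatroidal axioms into a query plan. PANDA repeatedly partitions its intermediate relations and treats each part in a separate branch. A derivation with $\ell$ steps gives an overhead of $(\log N)^{O(\ell)}$ on $N$ tuples. Its successor PANDAExpress [5] needs just one logarithmic factor when the query is fixed, but it still branches, and it starts by clearing the denominators of the proof. The algorithms Jaguar [1] and Guanaco [2] dispense with proofs, at the price of an arbitrarily small increase in the exponent of $N$. For Boolean queries, this line of work originates in Marx's algorithm for bounded submodular width [11], whose running time bound is doubly exponential in the number of variables.

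Meanwhile, the cost of computing the bounds has been studied with the query as part of the input. Im et al. [10] showed that the entropic bound is computable in polynomial time for *simple* degree constraints, which condition on at most one variable. Hannula [8] placed this fact in a broader study of tractable information inequalities. He reproved it through monotone functions, and drew attention to the number of sets needed to decompose a valid inequality into axioms. Im et al. [9] later constructed derivations of polynomial length for simple constraints. As they point out, this length enters PANDA's running time as an exponent. Thus the bound and its proof could be found in polynomial time, while the known way of executing the proof had exponential overhead.

This paper closes that gap, for arbitrary degree constraints. We give a deterministic algorithm that executes any Shannon proof with overhead polynomial in its number of terms and in the sum of its coefficients (Theorem 1). The number of operations does not depend on the denominators, and for a fixed proof it matches that of PANDAExpress. For simple constraints we obtain a join algorithm that is worst-case optimal up to a logarithm and has polynomial dependence on the query (Theorem 6). This also extends the polynomial-time algorithm of Grohe and Marx [7] for a given decomposition of bounded fractional hypertree width (Corollary 7). For arbitrary constraints we obtain the overhead $2^{O(n)}\log^3 2B$, where $n$ is the number of variables and $B$ is the polymatroid bound (Theorem 9). Finally, given an upper bound on the submodular width, we decide Boolean queries with that bound as the exponent of $N$ and with a factor $2^{\mathrm{poly}(n)}$ (Theorem 10). To our knowledge, none of these dependences on the query was known.

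Several ingredients come from earlier work. Reading a proof as a flow on sets of variables is due to [4]. Attaching weights to tuples, and tracking their product along each answer, is the idea behind [5]. A plan that replaces two relations by relations on their intersection and union appears in [3], for a restricted class of proofs. What is new here is a rule for this replacement that conserves the *sum* of all weights and tolerates the deletion of small weights. Together with a potential argument for proofs that contain cycles, it makes case distinctions unnecessary.

## 2 Preliminaries

Sets of variables are written in boldface, and juxtaposition denotes union. We fix a set $\mathbf X$ of $n\ge2$ variables. The logarithm $\log$ has base two, and $\ln$ is natural.

### 2.1 Relational databases

An $\mathbf S$-*tuple* $t$ assigns a value to each variable of $\mathbf S$, and $t[\mathbf S']$ is its restriction to $\mathbf S'\subseteq\mathbf S$. There is exactly one $\emptyset$-tuple. A *relation* $R$ over $\mathbf S$ is a finite set of $\mathbf S$-tuples, and $R[\mathbf S']$ is its projection. We consider full conjunctive queries
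$$Q(\mathbf X)=R_1(\mathbf X_1)\wedge\dots\wedge R_m(\mathbf X_m),\qquad \mathbf X=\mathbf X_1\cdots\mathbf X_m .$$
The *answers* $Q(D)$ on a database $D$ are the $\mathbf X$-tuples $t$ with $t[\mathbf X_i]\in R_i$ for all $i$. The total number of tuples in $D$ is $N\ge 2$.

A *tree decomposition* of $Q$ is a tree whose nodes are labelled by subsets of $\mathbf X$, called *bags*. Every $\mathbf X_i$ must lie in some bag, and the bags containing any given variable must form a subtree. Given one relation per bag, Yannakakis's algorithm [15] tests whether their join is empty in time linear in their total size, times a polynomial in the size of the decomposition. It then lists the join with polynomially many further operations per tuple.

We count memory accesses and arithmetic operations on a random access machine. The values of each variable are assumed to be numbered within $\{1,\dots,N\}$, so that $p$ tuples can be radix sorted in $O(n(p+N))$ operations. All numbers we use have bit length polynomial in $\log N$ and in the length of the input other than $D$.

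### 2.2 Information theory

A *set function* is a map $h\colon2^{\mathbf X}\to\mathbb R$ with $h(\emptyset)=0$. It is a *polymatroid* if the expressions
$$h(\mathbf S)-h(\mathbf S')\quad(\mathbf S'\subseteq\mathbf S),\qquad\qquad h(\mathbf I)+h(\mathbf J)-h(\mathbf I\cap\mathbf J)-h(\mathbf I\mathbf J)$$
are all non-negative. We call them *monotonicity terms* and *submodularity terms*. One example of a polymatroid is the *step function* $s_{\mathbf Y}$, which is $0$ on the subsets of $\mathbf Y$ and $1$ elsewhere.

A *conditional* is a pair $\sigma=(\mathbf V\mid\mathbf U)$ of disjoint sets with $\mathbf V\neq\emptyset$. For any two sets we write $h(\mathbf V\mid\mathbf U)=h(\mathbf U\mathbf V)-h(\mathbf U)$, which in particular defines $h(\sigma)$. A set $\Sigma$ of conditionals is *simple* if $|\mathbf U|\le1$ for all its members.

Let $\mathcal Z$ be a non-empty family of subsets of $\mathbf X$, called *targets*. We are interested in inequalities
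$$\sum_{\sigma\in\Sigma}w_\sigma h(\sigma)\ \ge\ \sum_{\mathbf Z\in\mathcal Z}\lambda_{\mathbf Z}h(\mathbf Z),\qquad w_\sigma,\lambda_{\mathbf Z}\ge0,\quad\sum_{\mathbf Z}\lambda_{\mathbf Z}=1.\tag{1}$$
A *Shannon proof* of (1) is an identity
$$\sum_\sigma w_\sigma h(\sigma)-\sum_{\mathbf Z}\lambda_{\mathbf Z}h(\mathbf Z)=\sum_j u_j\,E_j(h)\tag{2}$$
that holds for all set functions. Here each $E_j$ is a monotonicity or submodularity term, and all coefficients are non-negative rationals. By Farkas' lemma, a rational inequality (1) holds for all polymatroids exactly when it has such a proof.

We merge repeated terms and omit those with coefficient zero. The remaining terms on both sides of (2) are the *steps* of the proof. The *length* $L$ is their number, and the *weight* is $W=\sum w_\sigma+\sum\lambda_{\mathbf Z}+\sum u_j$.

### 2.3 Query upper bounds

Each $\sigma=(\mathbf V\mid\mathbf U)$ in $\Sigma$ comes with a positive integer $B_\sigma$ and a *guard* $R_\sigma$, which is an atom of $Q$ whose variables include $\mathbf U\mathbf V$. Throughout, $D$ satisfies these *degree constraints*: every $\mathbf U$-tuple has at most $B_\sigma$ extensions in $R_\sigma[\mathbf U\mathbf V]$. A proof *certifies* a number $B$ if $\prod_\sigma B_\sigma^{w_\sigma}\le B$.

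A *cover* for $\mathcal Z$ consists of a relation $T_{\mathbf Z}$ over each target $\mathbf Z$, such that every answer $t$ has $t[\mathbf Z]\in T_{\mathbf Z}$ for at least one $\mathbf Z$. In the terminology of [4], it is a model of a disjunctive datalog rule. With a single target, a cover is a superset of $Q(D)[\mathbf Z]$.

The *polymatroid bound* is given by
$$\log\operatorname{Bound}(\mathcal Z)=\max_h\ \min_{\mathbf Z\in\mathcal Z}h(\mathbf Z),$$
where $h$ ranges over the polymatroids with $h(\sigma)\le\log B_\sigma$ for all $\sigma\in\Sigma$. We assume that it is finite, and write $\operatorname{Bound}(\mathbf Z)$ for a single target. By linear programming duality, it is the least number certified by a Shannon proof. For simple $\Sigma$, the value $\operatorname{Bound}(\mathbf X)$ equals the entropic bound, and some database attains it up to a factor depending only on the query [14].

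We write $s$ for the encoding length of the query, the degree constraints, and the targets.

## 3 From proofs to plans

Our main result places no restriction on the conditionals or on the shape of the proof.

**Theorem 1.** *Given $Q$, $D$, an integer $B\ge1$, and a Shannon proof of length $L$ and weight $W$ that certifies $B$, one can deterministically compute a cover with at most $60|\mathcal Z|B$ tuples in*
$$O\big(nLW^2(N+B)\log 2B\big)$$
*operations.*

We first outline the argument. The algorithm places pebbles on partial tuples, and each step of the proof moves pebbles from some sets of variables to others. No move increases the number of pebbles, which keeps all intermediate relations small. The steps may depend on one another cyclically, so we run all of them together for a number of rounds, adding fresh pebbles in each round. To every answer we attach a potential that measures how heavily its projections are pebbled. The potential is bounded, and it rises in every round in which few pebbles reach the answer's projections on the targets. Hence many pebbles must reach them.

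### 3.1 Moves

A *pebbling* of $\mathbf S$ is a finitely supported function $a$ from $\mathbf S$-tuples to non-negative integers. For a tuple $t$ over a superset of $\mathbf S$, we abbreviate $a(t[\mathbf S])$ as $a(t)$. The *projection* of $a$ on $\mathbf S'\subseteq\mathbf S$ moves each pebble from its tuple to the restriction of that tuple to $\mathbf S'$.

Every step has input sets and output sets. Its *move* takes pebblings of the inputs and returns pebblings of the outputs.

- A **monotonicity step** $h(\mathbf S)-h(\mathbf S')$ has input $\mathbf S$ and output $\mathbf S'$. It returns the projection $a'$ of its input $a$.

- A **degree step** $h(\sigma)$, where $\sigma=(\mathbf V\mid\mathbf U)$, has input $\mathbf U$ and output $\mathbf U\mathbf V$. It returns $a'(t)=\lfloor a(t)/B_\sigma\rfloor$ for $t\in R_\sigma[\mathbf U\mathbf V]$, and zero on all other tuples.

- A **submodularity step** has inputs $\mathbf I,\mathbf J$ and outputs $\mathbf I\cap\mathbf J$, $\mathbf I\mathbf J$. Let $\alpha,\beta$ be the projections on $\mathbf I\cap\mathbf J$ of its input pebblings $a,b$. It returns
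$$a^\cap(z)=\max\{\alpha(z),\beta(z)\},\qquad a^\cup(t)=\left\lfloor\frac{a(t)\,b(t)}{a^\cap(t)}\right\rfloor,$$
where $0/0=0$.

- A **target step** $h(\mathbf Z)$ has input $\mathbf Z$ and no output.

The maximum in the submodularity move is what makes both parts of the next lemma hold together.

**Lemma 2.** *No move returns more pebbles in total than it receives. Moreover, for every answer $t$ and every real $y>0$, the first three moves satisfy, respectively,*
$$\begin{aligned}
y+a'(t)&\ \ge\ y+a(t),\\
y+a'(t)+1&\ \ge\ (y+a(t))/B_\sigma,\\
(y+a^\cap(t))\,(y+a^\cup(t)+1)&\ \ge\ (y+a(t))\,(y+b(t)).
\end{aligned}$$

*Proof.* Both claims are clear for a projection. For a degree step, the first claim follows from the degree constraint. The second holds because $t[\mathbf U\mathbf V]\in R_\sigma[\mathbf U\mathbf V]$ and $B_\sigma\ge1$.

Consider a submodularity step and an $(\mathbf I\cap\mathbf J)$-tuple $z$. An extension of $z$ to $\mathbf I\mathbf J$ is a pair of extensions to $\mathbf I$ and to $\mathbf J$. These extensions therefore receive at most
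$$\frac{\alpha(z)\beta(z)}{\max\{\alpha(z),\beta(z)\}}=\min\{\alpha(z),\beta(z)\}$$
pebbles. Together with the pebbles on $z$ itself, this is at most $\alpha(z)+\beta(z)$. Summing over $z$ gives the first claim.

For the second, write $a,b,\gamma$ for $a(t),b(t),a^\cap(t)$, so that $\gamma\ge a$ and $\gamma\ge b$. If $\gamma=0$, there is nothing to prove. Otherwise $a^\cup(t)+1\ge ab/\gamma$, and
$$(y+\gamma)\Big(y+\frac{ab}\gamma\Big)-(y+a)(y+b)=\frac{y(\gamma-a)(\gamma-b)}\gamma\ge0.\qquad\blacksquare$$

### 3.2 The algorithm

Give each input and each output the coefficient of its step. Let $c_{\mathbf S}$ be the total coefficient of the inputs equal to $\mathbf S$. For $\mathbf S\ne\emptyset$, comparing the coefficients of $h(\mathbf S)$ in (2) shows that the outputs equal to $\mathbf S$ also have total coefficient $c_{\mathbf S}$.

Every step other than a target step has as many outputs as inputs, and $\sum\lambda_{\mathbf Z}=1$. Hence the outputs equal to $\emptyset$ have total coefficient $c_\emptyset-1$. We add one more output at $\emptyset$, the *source*, with coefficient $1$. We then have
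$$\text{for every }\mathbf S,\text{ the inputs at }\mathbf S\text{ and the outputs at }\mathbf S\text{ both have total coefficient }c_{\mathbf S}.\tag{3}$$

Only the sets with $c_{\mathbf S}>0$ take part in the algorithm. Let $C=\sum_{\mathbf S}c_{\mathbf S}$, so that $1\le C\le2W$, and put
$$K=3L,\qquad P=60KB,\qquad\rho=\frac C{C+1},\qquad M=\lceil C\rceil\cdot\lceil\log(1+120B)\rceil .$$

> **Algorithm 1.** Pebbling algorithm for a Shannon proof.
>
> Start with empty pebblings $\mu_{\mathbf S}$ and empty tallies $\tau_{\mathbf Z}$. Repeat the following three phases $M$ times.
>
> 1. *Split.* Hand the pebbling $\lfloor\rho w\mu_{\mathbf S}/c_{\mathbf S}\rfloor$ to each input $\mathbf S$ with coefficient $w$. Discard the remaining pebbles.
> 2. *Move.* Each target step adds its input to $\tau_{\mathbf Z}$. Every other step performs its move. The source outputs $P$ pebbles on the $\emptyset$-tuple.
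> 3. *Merge.* Let $\mu_{\mathbf S}$ be the sum of all outputs at $\mathbf S$.
>
> Return the relations $T_{\mathbf Z}=\{z:\tau_{\mathbf Z}(z)\ge MK/|\mathcal Z|\}$.

**Example 3.** Consider the triangle query on $A_1,A_2,A_3$ with three relations of size $N_0$. The bound $N_0^{3/2}$ has a proof with two submodularity steps. The first turns $A_1A_2$ and $A_2A_3$ into $A_2$ and $\mathbf X$. The second turns $A_2$ and $A_1A_3$ into $\emptyset$ and $\mathbf X$.

Up to constant factors, the degree steps put $\sqrt{N_0}$ pebbles on each input tuple. Let $z$ be a value of $A_2$, and let $d$ be the larger of its two degrees. The first submodularity step puts $d\sqrt{N_0}$ pebbles on $z$, and $\sqrt{N_0}/d$ on each path through $z$. The second puts $d/\sqrt{N_0}$ pebbles on each combination of $z$ with a tuple over $A_1A_3$. One of the last two numbers is at least one. Rounding thus produces the usual distinction between light and heavy values without any branching.

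**Lemma 4.** *In Algorithm 1, the pebblings $\mu_{\mathbf S}$ never hold more than $(C+1)P$ pebbles in total. The returned relations form a cover with at most $60|\mathcal Z|B$ tuples.*

*Proof.* Let $p_r$ be the number of pebbles in the $\mu_{\mathbf S}$ after round $r$. Lemma 2 gives $p_r\le\rho p_{r-1}+P$, and so $p_r\le(C+1)P$. The same lemma shows that the tallies receive at most $MP$ pebbles altogether. Hence at most $|\mathcal Z|P/K=60|\mathcal Z|B$ tuples are returned.

It remains to show that every answer is covered. For $c>0$ and $x\ge0$, define
$$\varphi_c(x)=c\ln\Big(1+\frac x{cK}\Big).$$
Then $\varphi_c(0)=0$, and the derivative of $\varphi_c$ lies between $0$ and $1/K$. Concavity of the logarithm gives
$$\varphi_c(x)+\varphi_{c'}(x')\le\varphi_{c+c'}(x+x').\tag{4}$$

Fix an answer $t$. Let $\Phi_r$ be the value of $\sum_{\mathbf S}\varphi_{c_{\mathbf S}}(\mu_{\mathbf S}(t))$ after round $r$. We have $\Phi_0=0$. By (4) and $p_r\le2CP$,
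$$\Phi_r\le\varphi_C(2CP)=C\ln(1+120B)\le M.\tag{5}$$

Let $e_r$ be the increase of $\sum_{\mathbf Z}\tau_{\mathbf Z}(t)$ in round $r$. An input or output that has coefficient $w$ and holds the pebbling $a$ is given the potential $\varphi_w(a(t))$. We follow the total potential through the three phases of round $r$.

*Split.* An input $\mathbf S$ with coefficient $w$ gets potential at least
$$w\ln\Big(1+\frac{\rho\mu_{\mathbf S}(t)}{c_{\mathbf S}K}\Big)-\frac1K\ \ge\ \frac w{c_{\mathbf S}}\,\varphi_{c_{\mathbf S}}(\mu_{\mathbf S}(t))-w\ln\frac1\rho-\frac1K .$$
There are at most $2L$ inputs, their coefficients sum to $C$, and $C\ln(1/\rho)\le1$. Their total potential is therefore at least $\Phi_{r-1}-1-2L/K$.

*Move.* For a step with coefficient $w$, apply Lemma 2 with $y=wK$, so that $\varphi_w(x)=w\ln((y+x)/y)$. Removing the summand $+1$ in that lemma costs at most $1/K$. Thus a monotonicity step loses no potential, a submodularity step loses at most $1/K$, and a degree step loses at most $w_\sigma\ln B_\sigma+1/K$. The target steps together lose at most $e_r/K$, because $\varphi_w(x)\le x/K$. The total loss is at most $\ln B+L/K+e_r/K$. The source contributes
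$$\varphi_1(P)=\ln(1+60B)\ge\ln B+4 .$$

*Merge.* By (3) and (4), $\Phi_r$ is at least the total potential of the outputs.

Since $K=3L$, these estimates add up to
$$\Phi_r\ge\Phi_{r-1}+2-e_r/K .$$
Summing over all rounds and using (5), we obtain
$$\sum_{\mathbf Z}\tau_{\mathbf Z}(t)=\sum_{r=1}^Me_r\ \ge\ K(2M-\Phi_M)\ \ge\ MK .$$
Hence $t[\mathbf Z]\in T_{\mathbf Z}$ for some target $\mathbf Z$. $\blacksquare$

*Proof of Theorem 1.* Correctness is Lemma 4. By the same lemma, a round handles $p=O(LWB)$ pebbles. It can be carried out in $O(n(p+LN))$ operations (Appendix A). There are $M=O(W\log2B)$ rounds. $\blacksquare$

## 4 Tractable cases

Theorem 1 reduces efficient evaluation to finding proofs of small length and weight. We now find such proofs for simple constraints and an arbitrary single target.

### 4.1 Simple inequalities

Let $\Sigma$ be simple, with $k$ conditionals. Given coefficients $w=(w_\sigma)$, form a network $G_w$ whose nodes are $\emptyset$, the singletons, and the sets $\mathbf U\mathbf V$ for $(\mathbf V\mid\mathbf U)\in\Sigma$. Each conditional gives an arc from $\mathbf U$ to $\mathbf U\mathbf V$ of capacity $w_\sigma$. Each node with at least two elements has *free* arcs, of infinite capacity, to the singletons it contains. We say that $w$ *supplies* $\mathbf Z$ if, for each $A\in\mathbf Z$ separately, $G_w$ has a flow of value one from $\emptyset$ to $\{A\}$.

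For $\mathbf Z=\mathbf X$, this network and the existence of short derivations are due to Im et al. [9]. We include a proof because we need arbitrary targets and a bound on the weight. It passes through decompositions into monotonicity terms, as in [8].

**Lemma 5.** *Let $\Sigma$ be simple and $\mathbf Z\subseteq\mathbf X$.*

1. *If $\sum_\sigma w_\sigma h(\sigma)\ge h(\mathbf Z)$ holds for all polymatroids, then $w$ supplies $\mathbf Z$.*
2. *If a rational $w\in[0,1]^\Sigma$ supplies $\mathbf Z$, then this inequality has a Shannon proof of length $O(kn^2)$ and weight $O(kn)$, computable in polynomial time.*

*Proof.* For the first item, let $A\in\mathbf Z$ and take any cut of finite capacity separating $\emptyset$ from $\{A\}$. Let $\mathbf Y$ consist of the variables whose singletons lie on the side of $\emptyset$. Then $s_{\mathbf Y}(\mathbf Z)=1$.

Suppose $s_{\mathbf Y}(\mathbf V\mid\mathbf U)=1$, that is, $\mathbf U\subseteq\mathbf Y$ and $\mathbf U\mathbf V\not\subseteq\mathbf Y$. The node $\mathbf U$ lies on the side of $\emptyset$, because $|\mathbf U|\le1$. The node $\mathbf U\mathbf V$ does not, because no free arc is cut. So the arc of this conditional is cut. The capacity of the cut is therefore at least $\sum_\sigma w_\sigma s_{\mathbf Y}(\sigma)\ge1$, and the max-flow min-cut theorem gives the flow.

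For the second item, write $\mathbf Z=\{A_1,\dots,A_q\}$ and $\mathbf Z_i=\{A_1,\dots,A_i\}$. For each $i$, compute a flow $f_i$ of value one to $\{A_i\}$ that has no cycles. By flow conservation, every set function $\pi$ satisfies
$$\sum_\sigma w_\sigma\pi(\sigma)-\pi(A_i)=\sum_\sigma\big(w_\sigma-f_i(\sigma)\big)\pi(\sigma)+\sum_{\text{free }(\mathbf S,\mathbf S')}f_i(\mathbf S,\mathbf S')\big(\pi(\mathbf S)-\pi(\mathbf S')\big).\tag{6}$$
The right-hand side is a non-negative combination of $O(kn)$ monotonicity terms. At most one unit of flow leaves any node, so their coefficients sum to at most $2k$.

Substitute $\pi(\mathbf S)=h(\mathbf S\mid\mathbf Z_{i-1})-h(\mathbf S\mid\mathbf Z_i)$ into (6). For $\mathbf S'\subseteq\mathbf S$, put $\mathbf I=\mathbf S\mathbf Z_{i-1}$ and $\mathbf J=\mathbf S'\mathbf Z_i$. Then
$$\pi(\mathbf S)-\pi(\mathbf S')=\big[h(\mathbf I)+h(\mathbf J)-h(\mathbf I\cap\mathbf J)-h(\mathbf I\mathbf J)\big]+\big[h(\mathbf I\cap\mathbf J)-h(\mathbf S'\mathbf Z_{i-1})\big],$$
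which is a submodularity term plus a monotonicity term. Summed over $i$, the left-hand sides of (6) telescope to
$$\sum_\sigma w_\sigma h(\sigma)-h(\mathbf Z)-\sum_{\sigma=(\mathbf V\mid\mathbf U)}w_\sigma h(\mathbf V\mid\mathbf U\mathbf Z).$$
The last sum consists of monotonicity terms. Moving it to the right gives a Shannon proof of the stated length and weight. $\blacksquare$

**Theorem 6.** *Let $\Sigma$ be a simple set of $k$ conditionals, let $\mathbf Z\subseteq\mathbf X$, and let $B=\operatorname{Bound}(\mathbf Z)$. After planning in time polynomial in $s$, a superset of $Q(D)[\mathbf Z]$ with at most $240B$ tuples can be computed in*
$$O\big(k^3n^5(N+B)\log2B\big)$$
*operations. For $\mathbf Z=\mathbf X$, another $O(mn(N+B))$ operations yield $Q(D)$.*

*Proof.* Choose rationals $b_\sigma$ with $\log B_\sigma\le b_\sigma\le\log B_\sigma+1/k$. Minimize $\sum w_\sigma b_\sigma$ over the vectors $w\in[0,1]^\Sigma$ that supply $\mathbf Z$. With the flows as additional variables, this is a linear program of polynomial size.

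By Lemma 5(1), the coefficients of an optimal Shannon proof supply $\mathbf Z$. They still do so after being capped at one, since a unit flow without cycles carries at most one unit on each arc. The program therefore has value $v\le\log B+1$.

Lemma 5(2) turns an optimal solution into a proof that certifies the integer $2^{\lceil v\rceil}\le4B$. Now apply Theorem 1. If $\mathbf Z=\mathbf X$, finish by deleting the tuples that violate an atom. $\blacksquare$

### 4.2 Tree decompositions

Since the target in Theorem 6 is arbitrary, it can be a bag of a tree decomposition. The bound for a bag may use constraints anywhere in the query.

**Corollary 7.** *Let $\Sigma$ be simple. Suppose a tree decomposition of $Q$ is given, and let $B$ be the largest value of $\operatorname{Bound}(\mathbf Z)$ over its bags $\mathbf Z$. Then emptiness of $Q(D)$ can be decided in $(N+B)\log2B$ operations times a polynomial in $s$ and the size of the decomposition. The answers can then be listed with polynomially many operations each.*

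*Proof.* Apply Theorem 6 to each bag, and delete the tuples that violate an atom contained in that bag. The join of the resulting relations contains every answer. It contains nothing else, because every atom lies in some bag. Apply Yannakakis's algorithm. $\blacksquare$

In particular, for each constant $c$, instances supplied with a decomposition satisfying $B\le N^c$ are decidable in polynomial time, with the query as part of the input. When the only constraints are $|R_i|\le N$, this is the theorem of Grohe and Marx [7] on decompositions of bounded fractional hypertree width.

## 5 General cases

We now drop the assumption that $\Sigma$ is simple, and allow all subsets of $\mathbf X$ to carry pebbles.

### 5.1 Arbitrary degree constraints

Every Shannon proof has length $2^{O(n)}$, but the usual determinant estimate gives only a doubly exponential bound on the weight of an optimal one. The next lemma, proved in Appendix B, shows that a constant factor in the certified bound is enough to avoid such weights.

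**Lemma 8.** *Let $B=\operatorname{Bound}(\mathcal Z)$. In time $2^{O(n)}s^{O(1)}$, one can compute an integer $B'\le4B$ and a Shannon proof of weight $O(n2^n\log2B)$ that certifies $B'$.*

Applying Theorem 1 to this proof gives the following result.

**Theorem 9.** *Let the degree constraints and the targets be arbitrary, and let $B=\operatorname{Bound}(\mathcal Z)$. After planning in time $2^{O(n)}s^{O(1)}$, a cover with at most $240|\mathcal Z|B$ tuples can be computed in*
$$2^{O(n)}(N+B)\log^32B$$
*operations. For $\mathcal Z=\{\mathbf X\}$, another $O(mn(N+B))$ operations yield $Q(D)$.*

### 5.2 Submodular width

The *submodular width* [11] of $Q$ is
$$\operatorname{subw}(Q)=\max_h\ \min_{\mathcal T}\ \max_{\mathbf Z\text{ a bag of }\mathcal T}h(\mathbf Z).$$
Here $\mathcal T$ ranges over the tree decompositions of $Q$, and $h$ over the polymatroids with $h(\mathbf X_i)\le1$ for all $i$. The width lies between $1$ and $n$. It suffices to consider the at most $n!$ decompositions obtained from variable elimination orders, since every decomposition has one of these whose bags are contained in its own. These decompositions have at most $n$ bags, all non-empty.

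PANDA attains this width by computing a separate cover for every way of choosing one bag from each decomposition. We avoid this enumeration by splitting the pebbles evenly, without reference to any proof. The analysis uses Marx's device [11] of repairing an almost submodular function with a concave function of the cardinality.

**Theorem 10.** *Given $Q$, $D$, and a rational $\kappa$ with $\operatorname{subw}(Q)\le\kappa\le n$, one can decide whether $Q(D)$ is empty in*
$$2^{O(\kappa n^2\log n)}\,N^\kappa\log N$$
*operations, in addition to reading the input.*

*Proof.* Intersecting atoms that have the same variables, we may assume $m\le2^n$. Put
$$\theta=\lceil4\log n\rceil+5,\qquad u=\log(2N)+\theta n^2 .$$
Choose a positive integer $P$ with $2^{\kappa u}\le2NP=O(2^{\kappa u})$. Let $\Lambda=\log(1+2NP)$, so that $\Lambda>\kappa u$, and let $M=\lceil\Lambda\rceil$.

We use all monotonicity steps from $\mathbf SA$ to $\mathbf S$, and all submodularity steps with inputs $\mathbf SA$ and $\mathbf SA'$, where $A,A'\notin\mathbf S$ are distinct. Each set is an input of at most $n^2$ steps. Starting with no pebbles, repeat the following $M$ times:

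1. Hand $\lfloor\mu_{\mathbf S}/(2n^2)\rfloor$ to each input $\mathbf S$.
2. Perform all moves, and let $\mu_{\mathbf S}$ be the sum of the outputs at $\mathbf S$.
3. For each $i$, add $P$ pebbles to $\mu_{\mathbf X_i}$ on every tuple of $R_i$.

By Lemma 2, at most half of the pebbles survive a round, while $NP$ are added. So there are never more than $2NP$ pebbles. Let $T_{\mathbf S}$ consist of the $\mathbf S$-tuples that carry a pebble after some round and satisfy all atoms contained in $\mathbf S$.

We claim that every answer $t$ has a decomposition such that $t[\mathbf Z]\in T_{\mathbf Z}$ for all its bags $\mathbf Z$. Let $g_r(\mathbf S)\in[0,\Lambda]$ be the value of $\log(1+\mu_{\mathbf S}(t))$ after round $r$. For integers $x\ge0$ and $d\geq 1$, we have $1+\lfloor x/d\rfloor\ge(1+x)/d$ and $2+x\le2(1+x)$. Lemma 2 with $y=1$ therefore gives
$$\begin{aligned}
g_r(\mathbf S)&\ge g_{r-1}(\mathbf SA)-\log(2n^2),\\
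g_r(\mathbf S)+g_r(\mathbf SAA')&\ge g_{r-1}(\mathbf SA)+g_{r-1}(\mathbf SA')-2\log(2n^2)-1 .
\end{aligned}$$

Define $f=\Lambda-\frac1M\sum_{r=1}^Mg_r\ge0$. Shifting the index $r$ by one changes the average by at most $\Lambda/M\le1$. Averaging the two inequalities thus yields
$$f(\mathbf SA)-f(\mathbf S)\ge-\theta,\qquad f(\mathbf SA)+f(\mathbf SA')-f(\mathbf S)-f(\mathbf SAA')\ge-\theta.\tag{7}$$
Since $t$ is an answer, we also have $f(\mathbf X_i)\le\Lambda-\log(1+P)\le\log(2N)$.

Let $\psi(\mathbf S)=\sum_{j=0}^{|\mathbf S|-1}(n-j)$, which lies between $0$ and $n^2$. With $\psi$ in place of $f$, both expressions in (7) are at least $1$. Hence $f+\theta\psi$ satisfies the one-element forms of monotonicity and submodularity, which imply the general forms. Lowering its value at $\emptyset$ to zero preserves both properties. The result is a polymatroid $h$ with $h(\mathbf X_i)\le u$ for all $i$.

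Apply the definition of submodular width to $h/u$. It gives a decomposition whose bags all satisfy
$$f(\mathbf Z)\le h(\mathbf Z)\le\kappa u<\Lambda .$$
For each such bag, some $g_r(\mathbf Z)$ is positive, and so $t[\mathbf Z]\in T_{\mathbf Z}$. This proves the claim.

For any decomposition, the join of the relations $T_{\mathbf Z}$ over its bags contains only answers. By the claim, $Q(D)$ is the union of at most $n!$ such joins, and we test each with Yannakakis's algorithm. The relations $T_{\mathbf S}$ have at most $2NPM$ tuples in total. With the rounds implemented as in Appendix A, the whole computation takes $2^{O(n\log n)}NPM$ operations, which is within the stated bound. $\blacksquare$

For constant $\kappa$, the factor depending on the query is $2^{O(n^2\log n)}$, compared with $2^{2^{O(n)}}$ in [11].

## 6 Conclusion

We have shown that a Shannon proof can be executed as a query plan with overhead polynomial in its length and weight. For simple degree constraints, evaluating a full query within the entropic bound therefore has polynomial dependence on the query, just as computing the bound does. For arbitrary constraints, and for Boolean queries with a known bound on the submodular width, the dependence on the number of variables is singly exponential.

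Some questions are left open. Theorem 1 is polynomial in the weight $W$, and we do not know whether $W$ can be replaced by $\log W$. We have proved no lower bound, so the exponential factor in Theorem 9 might be avoidable even when no short proof exists. Theorem 10 requires $\kappa$ as input and uses only the size of the database. It would be useful to remove the first restriction, and to take degree constraints into account without losing the singly exponential bound.

## A Implementation of a round

We show that a round with $L$ steps and at most $p$ pebbles takes $O(n(p+LN))$ operations. A pebbling is stored as the list of its pebbled tuples with their counts, so the list is no longer than the number of pebbles.

Before the first round, we order the inputs at each set by decreasing coefficient. We also sort $R_\sigma[\mathbf U\mathbf V]$ by $\mathbf U$ for each degree step. Since $\log L=O(n)$, this preparation takes $O(nLN)$ operations.

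To split a tuple that carries $x$ pebbles, visit the inputs in order and stop at the first zero share. At most $x$ shares are non-zero, so the whole phase takes $O(np+L)$ operations.

Projections and merges are performed by radix sorting and adding the counts of equal tuples. A degree move sorts its input and merges it with the sorted relation $R_\sigma[\mathbf U\mathbf V]$.

For a submodularity move, sort both inputs by $\mathbf I\cap\mathbf J$. Within the group of a tuple $z$, order the $\mathbf J$-tuples by decreasing count. Counting sort does this in $O(\beta(z))$ operations on pointers. For each pebbled $\mathbf I$-tuple of the group, scan this list until the rounded quotient becomes zero. Apart from the last pair in each scan, every inspected pair produces a pebbled output tuple.

Thus each move or merge takes $O(n(p'+N))$ operations, where $p'$ counts the pebbles entering and leaving it. By Lemma 2, these numbers sum to $O(p)$ over a round. The contributions to the tallies are collected and sorted once at the end, within the same total cost.

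## B Proofs of small weight

*Proof of Lemma 8.* Write $b=\log B$ and $b_\sigma=\log B_\sigma$. Since the $B_\sigma$ are integers, each $b_\sigma$ is either $0$ or at least $1$, and so $b_\sigma\le\lceil b_\sigma\rceil\le2b_\sigma$. Solving the linear program for the polymatroid bound with the values $\lceil b_\sigma\rceil$ therefore gives a rational $\hat b$ with $b\le\hat b\le2b$. Put
$$\eta=\frac1{3(\hat b+1)},\qquad\varepsilon=\frac\eta{2^{n+1}},\qquad\delta=\frac\varepsilon{3n+1},$$
and choose rationals $b'_\sigma\in[b_\sigma+\delta/2,\ b_\sigma+\delta]$.

Consider the linear program that maximizes a real number $x$, over $x$ and all set functions $f$, subject to
$$f(\mathbf Z)\ge x\quad(\mathbf Z\in\mathcal Z),\qquad f(\sigma)\le b'_\sigma\quad(\sigma\in\Sigma),\qquad E(f)\ge-\delta,\tag{8}$$
where $E$ ranges over all monotonicity and submodularity terms. It is feasible and has size $2^{O(n)}s^{O(1)}$.

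**Claim.** *The value of (8) is at most $b+1$.*

Let $(f,x)$ be feasible. Call a set $\mathbf S$ *closed* if $\mathbf U\subseteq\mathbf S$ implies $\mathbf V\subseteq\mathbf S$ for every $\sigma=(\mathbf V\mid\mathbf U)$ with $B_\sigma=1$. Intersections of closed sets are closed. Write $\overline{\mathbf S}$ for the least closed superset of $\mathbf S$.

For such a $\sigma$ and $\mathbf U\subseteq\mathbf S$, the constraints (8) give
$$f(\mathbf S\mathbf V)\le f(\mathbf S)+f(\mathbf U\mathbf V)-f(\mathbf S\cap\mathbf U\mathbf V)+\delta\le f(\mathbf S)+f(\sigma)+2\delta\le f(\mathbf S)+3\delta .$$
The closure is reached after at most $n$ extensions of this kind, and so
$$f(\mathbf S)-\delta\le f(\overline{\mathbf S})\le f(\mathbf S)+3n\delta.\tag{9}$$

On closed sets, define $g(\mathbf S)=f(\mathbf S)-\varepsilon2^{n-|\mathbf S|}$. This function is monotone, because $\varepsilon\ge\delta$. If $\mathbf I$ and $\mathbf J$ are closed and incomparable, then $2^{n-|\mathbf I\cap\mathbf J|}\ge2^{n-|\mathbf I|}+2^{n-|\mathbf J|}$. Together with (8) and (9), this gives
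$$g(\mathbf I)+g(\mathbf J)-g(\mathbf I\cap\mathbf J)-g(\overline{\mathbf I\mathbf J})\ \ge\ -(3n+1)\delta+\varepsilon2^{n-|\overline{\mathbf I\mathbf J}|}\ \ge\ 0 .$$
For comparable closed sets the left-hand side is zero. For arbitrary sets we have $\overline{\mathbf I\cap\mathbf J}\subseteq\overline{\mathbf I}\cap\overline{\mathbf J}$, and $\overline{\mathbf I}\cup\overline{\mathbf J}$ has closure $\overline{\mathbf I\mathbf J}$. It follows that $h(\mathbf S)=g(\overline{\mathbf S})-g(\overline\emptyset)$ is a polymatroid.

By (9), $|g(\overline{\mathbf S})-f(\mathbf S)|\le\eta$ for all $\mathbf S$. Hence $h(\mathbf Z)\ge x-2\eta$ for every target. If $B_\sigma=1$, then $h(\sigma)=0$. Otherwise $b_\sigma\ge1$, and
$$h(\sigma)\le b'_\sigma+2\eta\le b_\sigma+3\eta\le(1+3\eta)b_\sigma .$$
Thus $h/(1+3\eta)$ satisfies all degree constraints. Consequently $x\le(1+3\eta)b+2\eta\le b+1$, which proves the claim.

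The rational feasible solutions of the dual of (8) are exactly the Shannon proofs (2). Compute an optimal one, with objective value $v$ and weight $W$. By duality and the claim,
$$b+1\ \ge\ v=\sum_\sigma w_\sigma b'_\sigma+\delta\sum_ju_j\ \ge\ \sum_\sigma w_\sigma b_\sigma+\frac\delta2(W-1).$$
Every Shannon proof satisfies $\sum_\sigma w_\sigma b_\sigma\ge b$. Therefore $W\le1+2/\delta=O(n2^n\log2B)$, and the proof certifies $B'=2^{\lceil v\rceil}\le4B$. $\blacksquare$
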